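# On Stochastic Approximation of Eigenvectors and Independent Components by Pivoted Orthonormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the eigenvector algorithm of Oja and Karhunen computes when its Gram–Schmidt step uses column pivoting. Suppose that orthonormalization is applied at steps $k=1,4,9,\ldots$ and that the gain is proportional to $k^{-a}$, $1/2<a<3/4$. Let the data be i.i.d. and nondegenerate, with moments of all orders and a gap below the wanted eigenvalues. Then the columns almost surely approach the dominant eigenspaces, and within a multiple eigenspace they approach critical points of the sum of fourth moments. For orthogonally mixed independent sources of positive kurtosis, they converge from every start to mixing directions, even when all variances are equal. With pivoting at every step, we prove global convergence for a class of Gaussian mixtures and show that convergence can fail for other data.

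## 1. INTRODUCTION

Feature extraction and signal separation both call for an orthonormal basis adapted to a stream of data vectors $u_k\in\mathbb R^n$. In principal component analysis this basis consists of eigenvectors of $A=E\{A_k\}$, where $A_k=u_ku_k^T$. In independent component analysis [4] the data are usually whitened first. Then $A=I$, and the basis must be found from higher moments.

For the first problem, Oja and Karhunen [15] studied the recursion

$$\tilde X_k=X_{k-1}+\gamma_kA_kX_{k-1},\tag{1}$$

$$X_k=\tilde X_kR_k^{-1},\tag{2}$$

written here with a scalar gain. The matrix $R_k^{-1}$ makes $X_k=(x_k^{(1)}\cdots x_k^{(s)})$ a *frame*, that is, an $n\times s$ matrix with orthonormal columns. They allow different forms of orthonormalization and analyze the Gram–Schmidt process in a fixed order, assuming distinct eigenvalues.

In numerical analysis the Gram–Schmidt process is often run with *column pivoting* [3]. At each stage one projects the untreated columns onto the orthogonal complement of the treated ones and takes the longest residual next. We break ties by the index and leave each column in its original position. Pivoting does not change the span of $X_k$. What does it do to the individual columns?

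We consider two versions. The *stepwise algorithm* applies (2), with pivoting, at every step. The *intermittent algorithm* does so only when $k$ is a perfect square, and otherwise sets $X_k=\tilde X_k$. Postponing orthonormalization is customary in simultaneous iteration [18]. With a fixed order it would have no effect on the frames produced.

Our main results concern the intermittent algorithm with $\gamma_k=\gamma k^{-a}$, $1/2<a<3/4$. The data are i.i.d. and nondegenerate, with moments of all orders, and the $s$ largest eigenvalues are separated from the others. From every initial frame, the columns almost surely approach the dominant eigenspaces. Within a multiple eigenspace, pivoting produces a drift that increases

$$f(X)=\tfrac14\sum_{j=1}^sE\{(x^{(j)T}u)^4\}\tag{3}$$

(Theorem 1). If the data are an orthogonal mixture of independent sources with positive kurtosis, the columns converge almost surely to the mixing directions of the $s$ strongest sources, whether or not their variances differ (Theorem 2). For white data the fixed-order algorithm does not do this. Thus the order of orthonormalization alone turns (1) into a method of source separation.

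The stepwise algorithm is more sensitive to the data distribution. Under moment conditions, we prove global convergence for Gaussian mixtures whose covariances have the form $\alpha I+\beta B$ (Theorem 3). This class contains Gaussian data and whitened mixtures of two centered Gaussian classes. We prove local convergence for sources that are Gaussian scale mixtures (Theorem 4). No general convergence theorem is possible: there are bounded data in $\mathbb R^3$, with distinct eigenvalues, for which the frame can keep moving forever (Theorem 5).

Analyses of (1), (2) since [15] treat the span of $X_k$ [1, 9, 17], the fixed order [13], or symmetric orthonormalization [14]. In those settings the limiting differential equation depends on the data only through $A$. The usual Hebbian rules for independent components put a nonlinear function into the update [10, 12]. Global convergence results for online separation are known for deflation [5] and for a specially designed fourth-order objective [7].

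The closest earlier work we know is that of Schütze, Barth, and Martinetz [19]. To learn orthogonal sparse codes, they sort the basis vectors by their responses to each sample and apply Hebbian updates and Gram–Schmidt steps in that order. They report recovery of sparse bases in experiments. Their rule is closely related to the stepwise algorithm with $s=n$. We know of no convergence theorem for it or for either pivoted algorithm.

The proofs use limiting differential equations whose unstable equilibria need not be isolated. Section 2 therefore gives a nonconvergence result of the type of Pemantle [16] that assumes no regularity of the set of saddle points. It borrows two ideas from [11]: comparing two trajectories, and bounding displacement by progress in the objective. The standard martingale inequalities and limit theorems used below are in [8].

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $c,C$ are positive constants that may change from line to line.

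## 2. CONVERGENCE IN THE PRESENCE OF NONISOLATED SADDLE POINTS

Let $\mathcal M$ be a compact smooth submanifold, without boundary, of a Euclidean space. In this section $f$ is any smooth function on $\mathcal M$, and $F$ is a $C^1$ tangent vector field with

$$\langle\nabla f,F\rangle\ge c\,(|\nabla f|^2+|F|^2).\tag{4}$$

A critical point of $f$ with negative semidefinite Hessian will be called a *weak maximum*.

Let $\eta_k\sim\eta_0k^{-b}$, with $\eta_0>0$ and $1/2<b<1$. Let $Y_k$ be an adapted process in $\mathcal M$, and write $E_{k-1}$ for conditional expectation given the past. Suppose that $\Delta_k=Y_k-Y_{k-1}$ satisfies

$$\begin{aligned}E_{k-1}\Delta_k&=\eta_kF(Y_{k-1})+o(\eta_k^{3/2}),\\ \operatorname{Cov}_{k-1}\Delta_k&=\eta_k^2V(Y_{k-1})+o(\eta_k^2),\\ E_{k-1}|\Delta_k|^4&=O(\eta_k^4).\end{aligned}\tag{5}$$

Here the error bounds are deterministic, and $V(x)$ is continuous in $x$ and positive definite on the tangent space at $x$.

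**LEMMA 1.** *Under* (4) *and* (5), *almost surely $f(Y_k)$ converges, every limit point of $Y_k$ is critical, and at least one limit point is a weak maximum. In particular, if all weak maxima are global maxima, then $Y_k$ approaches the set of global maxima.*

*Proof.* (a) Write $\Delta_k=\eta_kF(Y_{k-1})+r_k+\xi_k$, where $\xi_k$ is a martingale difference and $r_k=o(\eta_k^{3/2})$. On $\mathcal M$ we have $f(x')=f(x)+\langle\nabla f(x),x'-x\rangle+O(|x'-x|^2)$. Also $|\langle\nabla f,r_k\rangle|\le c\eta_k|\nabla f|^2+O(\eta_k^2)$, with $c$ as in (4). Hence

$$E_{k-1}f(Y_k)\ge f(Y_{k-1})+c\eta_k|F(Y_{k-1})|^2-C\eta_k^2.$$

Since $f$ is bounded and $\sum\eta_k^2<\infty$, the sequence $f(Y_k)$ and the series $\sum\eta_k|F(Y_{k-1})|^2$ and $\sum\xi_k$ converge almost surely.

Call the sum of the $\eta_k$ over consecutive steps their *duration*. Each sufficiently late visit to $\{|F|\ge2\varepsilon\}$ is followed by a stay of fixed positive duration in $\{|F|\ge\varepsilon\}$. Therefore $F(Y_k)\to0$, and $\nabla f(Y_k)\to0$ by (4).

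Divide the steps into windows $k_j<k\le k_{j+1}$, with $k_j=\lceil j^{3/(2-2b)}\rceil$. Window $j$ has duration $T_j\asymp j^{1/2}$, and $T_j\eta_{k_j}^{1/2}\to0$. Call it *$\rho$-active* if $|Y_k-Y_{k_j}|>\rho$ at one of its steps. Let $e_j$ be the sum of $\eta_k|F(Y_{k-1})|^2$ over the window. By the Cauchy–Schwarz inequality, the displacement within it is at most $(T_je_j)^{1/2}+o(1)$. As $\sum e_j<\infty$, only $O(N^{1/2})$ of the first $N$ windows are $\rho$-active, for each $\rho>0$.

(b) Let $x^*$ be a critical point whose Hessian $Q$ has a positive eigenvalue. We show that there are $\rho,p>0$ and a neighborhood of $x^*$ such that every sufficiently late window starting there is $\rho$-active with conditional probability at least $p$.

By (4), $F(x^*)=0$, and the derivative $J$ of $F$ at $x^*$ satisfies $\langle Qv,Jv\rangle\ge c(|Qv|^2+|Jv|^2)$ on the tangent space $T$. Let $q_+$ be the smallest positive eigenvalue of $Q$, and set

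$$q(v)=\langle Qv,v\rangle-\varepsilon|v|^2,\qquad0<\varepsilon<q_+.$$

If $q(v)\ge0$, then $|Qv|^2\ge q_+\langle Qv,v\rangle\ge q_+\varepsilon|v|^2$. On this cone the solutions of $\dot v=Jv$ satisfy

$$\tfrac12\,\dot q\ge c|Qv|^2-\frac{\varepsilon^2}{4c}|v|^2\ge c'|v|^2,$$

provided $\varepsilon$ is small. The cone is therefore forward invariant, and $q(e^Jv)\ge q(v)+c''|v|^2$ on it. By homogeneity there are $\varepsilon_1>0$ and $\Lambda>1$ such that

$$q(v)>0,\quad|v'-e^Jv|\le\varepsilon_1|v|\quad\Longrightarrow\quad q(v')\ge\Lambda q(v).\tag{6}$$

It suffices to bound the probability below along every sequence of pasts with $j\to\infty$ and $Y_{k_j}\to x^*$. Take two conditionally independent continuations $Y,Y'$ of such a past. Let $\Pi$ be the orthogonal projection onto $T$, and put $v_k=\Pi(Y_k-Y'_k)$. While both copies are within $2\rho$ of $x^*$,

$$|\Pi(F(Y_k)-F(Y'_k))-Jv_k|\le\varepsilon(\rho)|v_k|,$$

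where $\varepsilon(\rho)\to0$ as $\rho\to0$. Put $\eta=\eta_{k_j}$, so that $\eta_k/\eta\to1$ uniformly on the window. Cut the window into stretches of duration $1+O(\eta)$.

On the first stretch, Gronwall's inequality shows that both copies tend uniformly to $x^*$ in probability. By (5) and the martingale central limit theorem, the final value of $v_k/\sqrt\eta$ tends in law to a centered Gaussian vector in $T$ with covariance

$$2\int_0^1e^{tJ}\,\Pi V(x^*)\Pi\,e^{tJ^T}dt.$$

This covariance is nonsingular. For any fixed $L\ge1$, the event $q(v_k)>L\eta$ therefore has a limiting probability $p_L>0$.

Consider a later stretch that begins at $v$, with $q(v)>L\eta$, and ends at $v'$. If neither copy leaves the ball, Gronwall's inequality gives

$$|v'-e^Jv|\le C(\varepsilon(\rho)+\eta)|v|+o(\sqrt\eta)+CS,$$

where $S$ is the largest norm of a partial sum of the $\xi_k-\xi'_k$ over the stretch. Fix $\rho$ with $C\varepsilon(\rho)<\varepsilon_1/4$. Then (6) applies unless $CS>\varepsilon_1|v|/2$. By Doob's inequality, this exception has conditional probability at most $C\eta/q(v)$.

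The total probability of an exception is thus at most $CL^{-1}\sum_{i\ge0}\Lambda^{-i}$, which is below $1/2$ for large $L$. Without an exception or an exit, $q$ would exceed its maximum possible value after $O(\log j)$ stretches. The window contains on the order of $j^{1/2}$ stretches. So one of the copies exits with probability at least $p_L/2-o(1)$, and the assertion follows with $p=p_L/8$.

(c) If the limit set contains no weak maximum, then for some integer $m$ it lies in the compact set of critical points whose Hessian has an eigenvalue at least $1/m$. Cover that set by finitely many neighborhoods from (b), and take the smallest $\rho$ and $p$. All late windows start in these neighborhoods. By the strong law for bounded martingale differences, the $\rho$-active windows have lower density at least $p$. This contradicts (a). ∎

## 3. DETERMINATION OF THE EIGENSPACES

Sections 3 and 4 concern the intermittent algorithm, started at an arbitrary frame $X_0$. Let $\lambda^{(1)}\ge\cdots\ge\lambda^{(n)}$ be the eigenvalues of $A$. We use the following assumptions.

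**A1.** *The $u_k$ are independent copies of a vector $u$ with moments of all orders, and no nonzero quadratic form in $u$ is almost surely constant.*

**A2.** *Either $s=n$ or $\lambda^{(s)}>\lambda^{(s+1)}$.*

**A3.** *$\gamma_k=\gamma k^{-a}$, with $\gamma>0$ and $1/2<a<3/4$.*

The nondegeneracy condition in A1 holds whenever $u$ has a density.

For a given order of treatment, set $\sigma_{ij}=1$ if column $j$ precedes column $i$, set $\sigma_{ij}=-1$ if it follows it, and set $\sigma_{jj}=0$. The entrywise product is denoted by $\circ$.

**LEMMA 2.** *Let $X$ be a frame, $\tilde X=X+\Delta$ with $\Delta$ small, and $K=\frac12(X^T\Delta+\Delta^TX)$. The Gram–Schmidt process, in any order, gives*

$$X'=X+\Delta-XK+X(\sigma\circ K)+O(|\Delta|^2).\tag{7}$$

*After the columns in a set $I$ have been treated, the residual of column $j\notin I$ has squared length*

$$|\tilde x^{(j)}|^2-O\Big(\sum_{i\in I}(\tilde x^{(i)T}\tilde x^{(j)})^2\Big)=1+2K_{jj}+O(|\Delta|^2).\tag{8}$$

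*Proof.* Number the columns in their order of treatment. Then $X'=\tilde XR^{-1}$, where $R$ is the Cholesky factor of $I+2K+\Delta^T\Delta$. This factor is smooth near the identity, so $R=I+U+O(|\Delta|^2)$ with $U$ upper triangular and $U+U^T=2K$. Thus $U=K-\sigma\circ K$, which gives (7). Equation (8) is the projection formula, since the Gram matrix of the treated columns has a bounded inverse. ∎

Let block $\ell$ consist of the steps $(\ell-1)^2<k\le\ell^2$. With sums and products over this block, and later factors on the left, define

$$\Phi_\ell=\prod(I+\gamma_kA_k),\qquad D_\ell=\prod(I+\gamma_kA),\qquad W_\ell=\sum\gamma_k(A_k-A),$$

$$\tau_\ell=\sum\gamma_k\sim2\gamma\,\ell^{1-2a},\qquad\eta_\ell=\Big(\sum\gamma_k^2\Big)^{1/2}\sim\sqrt2\,\gamma\,\ell^{1/2-2a}.$$

Fix $0<\varepsilon<\frac14(\frac34-a)$ and put

$$\theta_\ell=\eta_\ell\,\ell^\varepsilon,\qquad z_\ell=\ell^{-1/2+\varepsilon},\qquad\delta_\ell=\ell^{-1/2+3\varepsilon}.$$

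We often omit the index $\ell$. Comparison of exponents gives

$$\theta\asymp\tau z,\qquad\theta=o(\tau^2),\qquad z\theta=o(\eta\delta),\qquad\delta\ell^\varepsilon=o(\eta^{1/2}).\tag{9}$$

For an eigenvalue $\lambda$ of $A$, let $P_\lambda$ be its eigenprojection and let $d_\lambda=\prod(1+\gamma_k\lambda)$.

**LEMMA 3.** *Under* A1 *and* A3, *$W/\eta$ is bounded in every $L^p$, $p<\infty$. Almost surely,*

$$\Phi=D+O(\theta)=e^{\tau A}+o(\tau^2),\qquad P_\lambda\Phi P_\lambda=d_\lambda P_\lambda(I+W)P_\lambda+O(\theta^2),\tag{10}$$

*and the partial products within a block tend uniformly to $I$.*

*Proof.* The first assertion follows from Burkholder's inequality. Let $\Phi_{(k)}$ and $D_{(k)}$ be the partial products, and put $\Psi_k=D_{(k)}^{-1}\Phi_{(k)}$. This is a martingale starting at $I$, with increments

$$\Psi_k-\Psi_{k-1}=\gamma_kD_{(k)}^{-1}(A_k-A)D_{(k-1)}\Psi_{k-1}.$$

The inequalities of Burkholder, Minkowski, and Gronwall give $\max_k|\Psi_k-I|=O(\eta)$ in every $L^p$. Replacing $\Psi_{k-1}$ by $I$ in the sum of the increments therefore costs $O(\eta^2)$ in $L^p$. Moreover,

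$$P_\lambda D_{(k)}^{-1}(A_k-A)D_{(k-1)}P_\lambda=\frac{P_\lambda(A_k-A)P_\lambda}{1+\gamma_k\lambda},$$

and dropping these denominators costs another $O(\eta^2)$. By the Borel–Cantelli lemma, these bounds hold almost surely with an extra factor $\ell^\varepsilon$. Finally, $D=e^{\tau A}+O(\eta^2)$ and $\tau\to0$. ∎

The next lemma is not affected by pivoting. Results of this kind are well known [1, 9], and we prove the form needed here.

**LEMMA 4.** *Under* A1–A3, *the span of $X_k$ tends almost surely to the dominant $s$-dimensional invariant subspace of $A$.*

*Proof.* Let $s<n$, and let $\mathcal M$ be the manifold of orthogonal projections of rank $s$. In step $k$, the projection $P$ onto the span changes by

$$\gamma_k\big((I-P)A_kP+PA_k(I-P)\big)+O(\gamma_k^2|u_k|^4).$$

The coefficient of $\gamma_k$ is the projection of $A_k$ onto the tangent space. Its mean is the gradient of $\operatorname{tr}(AP)$. Its inner product with a nonzero tangent matrix $N$ is $u_k^TNu_k$, which has positive variance by A1. Thus Lemma 1 applies, with step sizes $\gamma_k$.

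A critical point of $\operatorname{tr}(AP)$ is an invariant subspace. Unless it is the dominant one, rotating one of its eigenvectors toward an outside eigenvector with a larger eigenvalue gives a positive second derivative. So the dominant subspace is the only weak maximum. ∎

**LEMMA 5.** *Under* A1–A3, *there is almost surely an arrangement $\mu_1,\ldots,\mu_s$ of $\lambda^{(1)},\ldots,\lambda^{(s)}$ such that*

$$|(I-P_{\mu_j})\,x^{(j)}_{\ell^2}|=O(z_\ell)\qquad(j=1,\ldots,s).$$

*Proof.* Work on a sample path where Lemmas 3 and 4 hold. Let $X,X'$ be the frames before and after a block, and put $G=X^TAX$. Apply Lemma 2 with $\Delta=\tau AX+O(\tau^2)$. Since $(I-XX^T)AX\to0$,

$$G'_{jj}-G_{jj}=2\tau\sum_i\sigma_{ij}G_{ij}^2+o(\tau).\tag{11}$$

By (8), $\sigma_{ij}=\operatorname{sgn}(G_{jj}-G_{ii})$ unless $G_{jj}-G_{ii}=O(\tau)$. Hence $\phi=\sum_jG_{jj}^2$ satisfies

$$\phi'-\phi=4\tau\sum_{i<j}|G_{jj}-G_{ii}|\,G_{ij}^2+o(\tau).\tag{12}$$

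Interpolate the frames linearly, giving block $\ell$ the duration $\tau_\ell$. Choose times tending to infinity along which $\phi\to\phi_*:=\liminf\phi$. The paths on the preceding unit intervals are uniformly Lipschitz, so a subsequence converges to a path $X(t)$, $0\le t\le1$.

We have $\phi(X(1))=\phi_*\le\phi(X(0))$. By (12), $\phi=\phi_*$ and $(G_{jj}-G_{ii})G_{ij}=0$ along the whole path. After a permutation, such a matrix $G$ is block diagonal, with a constant diagonal in each block. Each diagonal entry is then an average of some of $\lambda^{(1)},\ldots,\lambda^{(s)}$. There are finitely many such averages, so every $G_{jj}(t)$ is constant.

Suppose that $G(0)$ is not diagonal. Let $\mathcal J$ be the set of rows with a nonzero off-diagonal entry, and put $g=\min_{j\in\mathcal J}\sum_{i\ne j}G_{ij}(0)^2>0$. For the actual frames, define

$$L_j=G_{jj}+\tau\,x^{(j)T}A^2x^{(j)}.$$

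By (10), $|\Phi x^{(j)}|^2=1+2\tau L_j+o(\tau^2)$.

Let $|X-X(0)|\le\rho$, and let $j$ be the first member of $\mathcal J$ to be treated. The columns treated before it lie outside $\mathcal J$, so their off-diagonal entries in $G$ are $O(\rho)$. The first expression in (8) gives

$$L_j\ge\max_{i\in\mathcal J}L_i-C\rho^2\tau-o(\tau).$$

By (11), $G_{jj}$ increases by at least $2\tau(g-C\rho)-o(\tau)$. The other term of $L_j$ changes by $o(\tau)$, because $\tau_{\ell+1}/\tau_\ell\to1$. For small $\rho$, therefore, $\max_{\mathcal J}L_i$ increases by at least $g\tau$ in every late block starting in this ball. In the limit, $\max_{\mathcal J}G_{ii}(t)$ is strictly increasing near $t=0$, a contradiction.

Thus $\phi_*=\sum_{j\le s}(\lambda^{(j)})^2$. This is also the limit of $|G|^2$, so the off-diagonal entries of $G$ tend to zero. Since the increments tend to zero, each $G_{jj}$ converges, and the limits $\mu_j$ form an arrangement as claimed.

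It remains to prove the rate. Fix one of the values $\lambda=\mu_j$. In all late blocks the columns with $\mu_i\ge\lambda$ are treated first, so their span is simply multiplied by $\Phi$. Write this span as the graph of a linear map $T$ from the sum of the eigenspaces with eigenvalue at least $\lambda$ to its orthogonal complement. Then $T\to0$. In the corresponding partition,

$$T'=(\Phi_{21}+\Phi_{22}T)(\Phi_{11}+\Phi_{12}T)^{-1}=D_{22}TD_{11}^{-1}+O(\theta).$$

Hence $\|T'\|\le(1-c\tau)\|T\|+C\tau z$. Since $z_{\ell-1}/z_\ell=1+o(\tau_\ell)$, we obtain $\|T\|=O(z)$. Column $j$ lies in this span and is orthogonal to the analogous span for the next larger eigenvalue, if there is one. The bound follows. ∎

## 4. DETERMINATION OF THE INDEPENDENT COMPONENTS

We now follow the slower motion inside the eigenspaces. Fix an arrangement $\mu$, and let $\mathcal E_\mu$ be the set of frames with $Ax^{(j)}=\mu_jx^{(j)}$ for all $j$. By A2 it is a product of orthogonal groups.

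Write $i\sim j$ when $\mu_i=\mu_j$. Let $[N]$ be the matrix obtained from $N$ by setting the entries with $i\not\sim j$ to zero. The tangent vectors to $\mathcal E_\mu$ at $X$ are the matrices $X\Xi$ with $\Xi=[\Xi]$ skew-symmetric. For symmetric $H$, define the skew-symmetric matrix $\omega(H)$ by

$$\omega(H)_{ij}=H_{ij}\operatorname{sgn}(H_{jj}-H_{ii}).\tag{13}$$

Let $\pi$ be a measurable nearest-point map onto $\mathcal E_\mu$. For $X\in\mathcal E_\mu$, put $H_\ell(X)=[X^TW_\ell X]$. Let $\mathcal T_\ell(X)$ be the event that this matrix has $|H_{jj}-H_{ii}|\le\eta_\ell\delta_\ell$ for some distinct $i\sim j$.

**LEMMA 6.** *Let* A1–A3 *hold, let $\mu$ be the arrangement of Lemma* 5, *and put $Y_\ell=\pi(X_{\ell^2})$. Almost surely, for all large $\ell$,*

$$|Y_\ell-Y_{\ell-1}-Y_{\ell-1}\,\omega(H)|\le\eta\delta+2|H|\,1_{\mathcal T},\tag{14}$$

*where $H=H_\ell(Y_{\ell-1})$ and $\mathcal T=\mathcal T_\ell(Y_{\ell-1})$.*

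*Proof.* Let $X,X'$ be the frames before and after the block, and let $Y=\pi(X)$. By Lemma 5, $X-Y=O(z)$. Once the order is fixed, multiplying columns by positive numbers does not affect the Gram–Schmidt process. We may therefore apply Lemma 2, in the actual order, to the matrix $\Delta$ with columns

$$\Delta^{(j)}=(\Phi/d_{\mu_j}-I)\,x^{(j)}.$$

By (9) and (10), $\Delta=O(\tau z+\theta)=O(\theta)$. Also $P_\lambda(\Phi/d_\lambda-I)=O(\theta)$. In $x^{(i)T}\Delta^{(j)}$, with $i\sim j$, we may thus replace first $x^{(i)}$ and then $x^{(j)}$ by the corresponding column of $Y$, at a cost $O(z\theta)$. The second formula in (10) gives

$$[X^T\Delta]=H+O(z\theta),\qquad[K]=H+O(z\theta).$$

It follows from (7) that $X'-X=O(\theta)$ and $[Y^T(X'-X)]=\sigma\circ H+O(z\theta)$.

The map $\pi$ is smooth near $\mathcal E_\mu$, and its derivative at $Y$ is the projection onto the tangent space. Hence

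$$\pi(X')-Y=Y(\sigma\circ H)+O(z\theta).$$

Columns with $i\sim j$ were scaled by the same number. For such columns, (8) shows that $\sigma_{ij}=\operatorname{sgn}(H_{jj}-H_{ii})$ unless $H_{jj}-H_{ii}=O(z\theta)$. Since $z\theta=o(\eta\delta)$, this proves (14). ∎

The matrix $H$ has mean zero, so with a fixed order $\sigma\circ H$ would have mean zero as well. With pivoting, the signs are correlated with $H$. This produces a drift of the same order as the noise.

For $X\in\mathcal E_\mu$, put $y=X^Tu$ and define

$$\Omega_{ij}(X)=\sqrt{\frac2\pi}\;\frac{E\{y_iy_j(y_j^2-y_i^2)\}}{\big(E\{(y_j^2-y_i^2)^2\}\big)^{1/2}}\qquad(i\sim j,\ i\ne j),\tag{15}$$

with all other entries zero. The denominator is positive by A1, so $\Omega$ is smooth.

**LEMMA 7.** *Under* A1–A3, *uniformly in $X\in\mathcal E_\mu$, the matrix $H=H_\ell(X)$ satisfies*

$$P\{\mathcal T_\ell(X)\}=O(\delta),\qquad E\,\omega(H)=\eta\,\Omega(X)+O(\eta\delta),\qquad\eta^{-2}\operatorname{Cov}(X\omega(H))\to V(X),$$

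*where $V$ is continuous and positive definite on the tangent spaces.*

*Proof.* We use the following theorem of Bentkus [2]. If independent centered vectors $\xi_k\in\mathbb R^d$ have a sum with identity covariance, then the law of the sum differs from the standard Gaussian law by at most $C_d\sum E|\xi_k|^3$ on every convex set.

For distinct $i\sim j$, put $(U,U')=\eta^{-1}(H_{ij},H_{jj}-H_{ii})$. This is a sum of independent copies of the centered vector $(y_iy_j,\,y_j^2-y_i^2)$, with weights $\gamma_k/\eta$. Its covariance is uniformly nonsingular, by A1 and compactness. Also $\sum(\gamma_k/\eta)^3=O(\ell^{-1/2})$. So its law is within $O(\ell^{-1/2})$ of the Gaussian law with the same covariance, on all convex sets. Taking a strip proves the first assertion.

Next,

$$E\{U\operatorname{sgn}U'\}=\int_0^\infty\big(P\{U\operatorname{sgn}U'>t\}-P\{U\operatorname{sgn}U'<-t\}\big)\,dt.$$

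Each event is a disjoint union of two quadrants. Gaussian approximation on $t\le\ell^\varepsilon$ costs $O(\ell^{-1/2+\varepsilon})$. The remaining integral is smaller than any power of $1/\ell$, because all moments are bounded. For a centered Gaussian pair, regression of $U$ on $U'$ gives the value $\sqrt{2/\pi}\,\operatorname{Cov}(U,U')/(\operatorname{Var}U')^{1/2}$. This proves the second assertion.

Finally, $W_\ell/\eta_\ell$ tends in law to a Gaussian symmetric matrix $N$. By A1, its law has a positive density on the symmetric matrices. If $X^{(\ell)}\to X$ in $\mathcal E_\mu$, the continuous mapping theorem and the moment bounds show that the normalized covariance tends to

$$V(X)=\operatorname{Cov}\big(X\omega([X^TNX])\big).$$

By compactness, the convergence is uniform and $V$ is continuous. Let $X\Xi\ne0$ be tangent. On the open set where $X^TNX$ has an increasing diagonal, $\langle\Xi,\omega([X^TNX])\rangle$ is a nonzero linear function of $N$. Its variance is therefore positive. ∎

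**THEOREM 1.** *In the intermittent algorithm, let* A1–A3 *hold, and let $f$ be given by* (3). *For every initial frame, almost surely there is an arrangement $\mu$ of the $s$ largest eigenvalues such that $X_k$ approaches $\mathcal E_\mu$. Moreover, $f(X_k)$ converges, all limit points are critical points of $f$ on $\mathcal E_\mu$, and at least one is a weak maximum. If the $s$ largest eigenvalues are simple, each column converges to a unit eigenvector.*

*Proof.* The derivative of $f$ in the tangent direction $X\Xi$ is

$$\sum_{i<j}E\{y_iy_j(y_j^2-y_i^2)\}\,\Xi_{ij}.$$

By (15), the field $F(X)=X\Omega(X)$ satisfies (4) on $\mathcal E_\mu$.

Since (14) holds only after a random time, we use an auxiliary process. Fix $\mu$ and an integer $\ell_0$, and put $Y_{\ell_0}=\pi(X_{\ell_0^2})$. For $\ell>\ell_0$, put $Y_\ell=\pi(X_{\ell^2})$ if this choice satisfies (14), and put $Y_\ell=Y_{\ell-1}\exp\omega(H)$ otherwise. This process is adapted, and always

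$$Y_\ell-Y_{\ell-1}=Y_{\ell-1}\,\omega(H)+e_\ell,\qquad|e_\ell|\le\eta\delta+2|H|1_{\mathcal T}+|H|^2.$$

The matrix $W_\ell$ is independent of the past. Splitting according to whether $|H|\le\eta\ell^\varepsilon$, and using Lemma 7 and (9), we get

$$E_{\ell-1}|e_\ell|=O(\eta\delta\ell^\varepsilon)=o(\eta^{3/2}),\qquad E_{\ell-1}|e_\ell|^4=o(\eta^4).$$

Lemma 7 now gives (5), with $b=2a-\frac12\in(\frac12,1)$. Thus Lemma 1 applies to each of these countably many processes.

By Lemma 6, almost surely one of them equals $\pi(X_{\ell^2})$ for all large $\ell$. Lemmas 5 and 3 transfer the conclusions to the whole sequence $X_k$. If the eigenvalues are simple, $\mathcal E_\mu$ is finite, and $X_k$ converges because its increments tend to zero. ∎

To identify the limit for independent sources, we must exclude spurious weak maxima. The corresponding fact for a single vector is due to Delfosse and Loubaton [5]. With equal weights, the next lemma concerns the local maxima of the $\ell^4$ norm on the orthogonal group, studied in [21]. We give a direct proof and make no claim of priority for it.

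**LEMMA 8.** *Let $\kappa_1,\ldots,\kappa_d\ge0$, with at most one equal to zero. The weak maxima of $g(X)=\frac14\sum_{q,i}\kappa_qX_{qi}^4$ on the orthogonal group $O(d)$ are exactly the signed permutation matrices, and these are its global maxima.*

*Proof.* Signed permutation matrices attain the upper bound $\frac14\sum\kappa_q$. Let $X$ be any other critical point. At least two of its rows are not signed coordinate vectors. Choose $(p,j)$ to maximize $\kappa_pX_{pj}^2$ among the entries of modulus less than one. This maximum is positive. Write $\kappa=\kappa_p$ and $m=X_{pj}$, and put

$$r_1=\sum_{i\ne j}\kappa X_{pi}^4,\qquad r_2=\sum_{q\ne p}\kappa_qX_{qj}^4.$$

By the choice of $(p,j)$, both $r_1$ and $r_2$ are at most $\kappa m^2(1-m^2)$.

Write the transpose of row $p$ as $x=me_j+\sqrt{1-m^2}\,v$, with $v$ a unit vector orthogonal to $e_j$. Consider the curve $X\exp(t\Xi)$, where $\Xi=ve_j^T-e_jv^T$. Put $N_{qi}=\kappa_qX_{qi}^3$. The matrix $S=X^TN$ is symmetric because $X$ is critical. The second derivative of $g$ along the curve at $t=0$ is

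$$g''=3\sum_{q,i}\kappa_qX_{qi}^2(X\Xi)_{qi}^2-S_{jj}-v^TSv.$$

Since $Xx=e_p$, we have

$$x^TSx=\kappa m^4+r_1,\qquad x^TSe_j=\kappa m^3,\qquad S_{jj}=\kappa m^4+r_2.$$

Expanding $(x-me_j)^TS(x-me_j)$ gives $(1-m^2)(S_{jj}+v^TSv)=r_1+r_2$.

The entry $(p,j)$ of $X\Xi$ is $\sqrt{1-m^2}$. Each other entry in row $p$ or column $j$ is $-m/\sqrt{1-m^2}$ times the corresponding entry of $X$. Keeping only these terms in the sum, we obtain

$$\begin{aligned}(1-m^2)\,g''&\ge3\kappa m^2(1-m^2)^2-(1-3m^2)(r_1+r_2)\\&\ge3\kappa m^2(1-m^2)^2-(1-m^2)(r_1+r_2)\\&\ge\kappa m^2(1-m^2)^2>0.\end{aligned}$$

So $X$ is not a weak maximum. ∎

We add one assumption.

**A4.** *$u=\sum_{p=1}^n\xi_pc^{(p)}$, where the $c^{(p)}$ are orthonormal and the $\xi_p$ are independent and centered, with variances $\lambda^{(p)}$. In each group of two or more indices $p\le s$ with a common variance, the fourth cumulants $\kappa_p=E\{\xi_p^4\}-3(\lambda^{(p)})^2$ are nonnegative, and at most one is zero.*

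For such data, the nondegeneracy condition in A1 says only that no $\xi_p^2$ is almost surely constant.

**THEOREM 2.** *In the intermittent algorithm, let* A1–A4 *hold. For every initial frame, $X_k$ converges almost surely to a frame whose columns are $\pm c^{(1)},\ldots,\pm c^{(s)}$ in some order.*

*Proof.* If $x$ is a unit vector in the eigenspace of $\lambda$, independence gives

$$E\{(x^Tu)^4\}=3\lambda^2+\sum_{p:\,\lambda^{(p)}=\lambda}\kappa_p(x^Tc^{(p)})^4.$$

On $\mathcal E_\mu$, the function $f$ is thus a constant plus one function of the type in Lemma 8 for each multiple eigenvalue. Its weak maxima are the finitely many frames in the statement, and these are exactly its global maxima. By Theorem 1, $X_k$ approaches this finite set. It converges because its increments tend to zero. ∎

*Remarks.* Let $A=I$ and $s=n\ge2$.

(i) The fixed order does not give this conclusion. With that order, the first column is proportional to $\Psi_kx_0^{(1)}$, where $\Psi_k=\prod_{i\le k}(I+\gamma_iA_i)/(1+\gamma_i)$. This is an $L^2$-bounded martingale. Its limit is invertible, because

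$$\log\det\Psi_k=\sum_{i\le k}\Big(\gamma_i(|u_i|^2-n)+O\big(\gamma_i^2(1+|u_i|^4)\big)\Big)$$

converges. From an independent, uniformly distributed start, the first column therefore tends to a mixing direction with probability zero.

(ii) The bound $3/4$ cannot be raised for this schedule. Since $D$ is now scalar, the expected displacement in block $\ell$ is $O(\eta_\ell)$. If $a>3/4$, then $\sum\eta_\ell=O(\gamma)$. For small $\gamma$, the frame stays near its starting point with high probability.

(iii) Treating the *shortest* residual first replaces $\omega$ by $-\omega$ and $f$ by $-f$. Lemma 5 is trivial when $A=I$, so the same proof then separates sources with negative fourth cumulants, under A1 and A3.

## 5. ORTHONORMALIZATION AT EVERY STEP

For the stepwise algorithm we replace A1–A3 by the following assumption.

**A5.** *The $u_k$ are independent copies of a vector $u$ with a density and moments of all orders, and $\gamma_k=\gamma k^{-a}$ with $\gamma>0$ and $1/2<a<1$.*

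With $y=X_{k-1}^Tu_k$, the Gram matrix of $\tilde X_k$ is $I+tyy^T$, where $t=2\gamma_k+\gamma_k^2|u_k|^2$. After a set $\mathcal I$ of columns has been treated, the squared residual of column $j$ is

$$1+\frac{ty_j^2}{1+t\sum_{i\in\mathcal I}y_i^2}.$$

So the columns are treated exactly in the order of decreasing $|y_j|$. Lemma 2 gives, almost surely,

$$X_k-X_{k-1}=\gamma_k\,\zeta(X_{k-1},u_k)+O(\gamma_k^2|u_k|^4),\tag{16}$$

$$\zeta(X,u)=(I-XX^T)uy^T+X\omega(yy^T),\qquad y=X^Tu.$$

It also gives $|X_k-X_{k-1}|\le C\gamma_k|u_k|^2$. Both bounds remain valid when $\gamma_k|u_k|^2$ is large, because frames are bounded. The limiting differential equation is

$$\frac{dX}{dt}=F(X)=(I-XX^T)AX+X\Theta(X),\qquad\Theta_{ij}=E\{y_iy_j\operatorname{sgn}(y_j^2-y_i^2)\}.\tag{17}$$

Ties have probability zero, so $F$ and the covariance of $\zeta$ are continuous in $X$.

**LEMMA 9.** *Let $y$ be centered Gaussian with positive definite covariance $H$. For $i\ne j$,*

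$$E\{y_iy_j\operatorname{sgn}(y_j^2-y_i^2)\}=H_{ij}\,\psi\Big(\frac{H_{jj}-H_{ii}}{h_{ij}}\Big),$$

*where $h_{ij}^2=(H_{ii}+H_{jj})^2-4H_{ij}^2$ and $\psi(r)=\frac4\pi\int_0^r\sqrt{1-t^2}\,dt$. Moreover, $1\le\psi(r)/r\le4/\pi$ on $[-1,1]$.*

*Proof.* The variables $y_j+y_i$ and $y_j-y_i$ have variances $H_{ii}+H_{jj}\pm2H_{ij}$ and correlation $r=(H_{jj}-H_{ii})/h_{ij}$. For standard Gaussian variables $U,U'$ with this correlation, polar coordinates give

$$E\{U^2\operatorname{sgn}(UU')\}=1-\frac4\pi\int_0^{\arccos r}\sin^2t\,dt=\psi(r).$$

Now use $4y_iy_j=(y_j+y_i)^2-(y_j-y_i)^2$. The bounds hold because $\psi$ is odd and is concave on $[0,1]$, with $\psi(1)=1$ and $\psi'(0)=4/\pi$. ∎

**A6.** *Given a random positive definite matrix $\Sigma=\alpha I+\beta B$, the vector $u$ is centered Gaussian with covariance $\Sigma$. Here $B$ is a fixed nonscalar symmetric matrix, $\alpha$ and $\beta$ are random scalars, and $P\{\beta\ne0\}>0$. If $s<n$, then $E\beta>0$. Finally, $E\{\|\Sigma\|^2d(\Sigma)^{-1/2}\}<\infty$, where $d(\Sigma)$ is the product of the two smallest eigenvalues of $\Sigma$.*

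**THEOREM 3.** *In the stepwise algorithm, let* A5 *and* A6 *hold. For every initial frame, $X_k$ almost surely approaches the set of frames of eigenvectors of $B$ belonging to its $s$ largest eigenvalues, in any order. If these eigenvalues are simple, $X_k$ converges.*

*Proof.* Adding a multiple of $I$ to $B$ and changing $\alpha$, we may take $B$ positive definite. We apply Lemma 1 on the manifold of frames.

First, $F$ is $C^1$. Let $p_\Sigma$ be the Gaussian density and $F_\Sigma$ the corresponding field. For orthogonal $O$,

$$F_\Sigma(OX)=O\int\zeta(X,u)\,p_\Sigma(Ou)\,du.$$

Differentiation in $O$ bounds the derivative of $F_\Sigma$ by

$$C\big(\|\Sigma\|+E\{|u|^3|\Sigma^{-1}u|\mid\Sigma\}\big)\le C\|\Sigma\|^{3/2}\|\Sigma^{-1}\|^{1/2}\le C\|\Sigma\|^2d(\Sigma)^{-1/2}.$$

This is integrable by A6, so dominated convergence applies.

Second, (5) follows from (16) once the covariance is shown to be nondegenerate. A tangent vector has the form $X\Xi+N$, with $\Xi$ skew-symmetric and $X^TN=0$. On the open cone $|y_1|<\cdots<|y_s|$, its inner product with $\zeta$ is

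$$u^TNy+2\sum_{i<j}\Xi_{ij}y_iy_j.$$

This quadratic form is nonzero unless the tangent vector vanishes. Since $u$ has a positive density, the variance is positive.

Third, put $G=X^TBX$ and use the function $\phi=\frac14\sum_jG_{jj}^2$, familiar from Wegner's diagonalizing flow [20]. Let

$$Z=(I-XX^T)BX,\qquad g_{ij}=G_{ij}(G_{jj}-G_{ii}).$$

The derivative of $\phi$ in the direction $X\Xi+N$ is $\langle Z\operatorname{diag}G,N\rangle+\sum_{i<j}g_{ij}\Xi_{ij}$.

Apply Lemma 9 conditionally, with $H=\alpha I+\beta G$. It gives $\Theta_{ij}=w_{ij}g_{ij}$, where

$$w_{ij}=E\Big\{\frac{\beta^2}{h_{ij}}\,\frac{\psi(r)}r\Big\},\qquad r=\frac{\beta(G_{jj}-G_{ii})}{h_{ij}}.$$

Eigenvalue interlacing gives $2d(\Sigma)^{1/2}\le h_{ij}\le2\|\Sigma\|$. Also $|\beta|\le C\|\Sigma\|$, because $B$ is nonscalar. By A6, the $w_{ij}$ lie between two positive constants. Therefore

$$\langle\nabla\phi,F\rangle=(E\beta)\langle Z\operatorname{diag}G,Z\rangle+\sum_{i<j}w_{ij}g_{ij}^2$$

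is comparable to $|Z|^2+\sum g_{ij}^2$. Here $Z=0$ when $s=n$. The same is true of $|\nabla\phi|^2$ and $|F|^2$, so (4) holds.

At a weak maximum, $Z=0$ and all $g_{ij}=0$. If some off-diagonal $G_{ij}$ were nonzero, then $G_{ii}=G_{jj}$, and rotating these two columns through an angle $t$ would increase $\phi$ by $\frac12G_{ij}^2\sin^22t$. Hence the columns are eigenvectors of $B$. If an eigenvector orthogonal to $X$ had an eigenvalue larger than some $G_{jj}$, rotating column $j$ toward it would also give a positive second derivative.

Every weak maximum is thus one of the frames in the statement. These frames all have the same value of $\phi$, so they are exactly the global maxima. Lemma 1 gives the first assertion. The second follows because the increments tend to zero. ∎

For Gaussian data with nonscalar covariance, take $B=A$. Pivoting then still yields the dominant eigenvectors.

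For a whitened mixture of two centered Gaussian classes, the covariances satisfy $p\Sigma_1+(1-p)\Sigma_2=I$. If $\Sigma_1$ is nonscalar and $s=n$, A6 holds with $B=\Sigma_1$. The algorithm then finds the Fukunaga–Koontz basis [6], which diagonalizes both class covariances, without seeing the class labels.

When $n=s=2$, A6 also covers two independent Laplace sources. In higher dimensions we have a local result for such sources.

**THEOREM 4.** *In the stepwise algorithm, let* A5 *hold and let $s=n$. Suppose that, given positive random variables $w_1,\ldots,w_n$, the vector $u$ is centered Gaussian with covariance $M\operatorname{diag}(w)M^T$, where $M$ is a fixed orthogonal matrix. Assume that $P\{w_i\ne w_j\}>0$ for $i\ne j$. Then $M$ is an equilibrium of* (17), *and the eigenvalues of its linearization are $-\nu_{ij}$, $i<j$, where*

$$\nu_{ij}=E\Big\{(w_j-w_i)\,\psi\Big(\frac{w_j-w_i}{w_j+w_i}\Big)\Big\}>0.$$

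*There is a constant $C$, depending only on the law of $u$, such that*

$$P\{X_k\to M\}\ge1-C\Big(|X_0-M|^2+\sum_k\gamma_k^2\Big).$$

*Proof.* For $X=M\exp\Xi$, the conditional covariance of $y$ has off-diagonal entries $H_{ij}=(w_i-w_j)\Xi_{ij}+O(|w||\Xi|^2)$. Lemma 9 and dominated convergence give $\Theta_{ij}=-\nu_{ij}\Xi_{ij}+o(|\Xi|)$. This proves the first assertion. By (16), there is a $\rho>0$ such that

$$E_{k-1}|X_k-M|^2\le(1-c\gamma_k)|X_{k-1}-M|^2+C\gamma_k^2$$

whenever $|X_{k-1}-M|\le\rho$. Stop the process when it leaves this ball. The supermartingale inequality bounds the exit probability by $\rho^{-2}(|X_0-M|^2+C\sum\gamma_k^2)$. If there is no exit, then almost surely $|X_k-M|^2$ converges and $\sum\gamma_k|X_{k-1}-M|^2<\infty$. The limit is therefore zero. ∎

For independent $w_i$, the condition on the $w_i$ fails only when two sources are Gaussian with equal variances. Their directions cannot then be identified by any method.

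## 6. AN EXAMPLE IN WHICH THE ESTIMATES DO NOT CONVERGE

We finally show that (17) can have an attracting periodic orbit. Let $n=s=3$. For a smooth function $h$ on $[-1,1]$ and a unit vector $p$, define

$$\Theta^h(p)=\int_{S^2}\omega(yy^T)\,h(p^Ty)\,dy,$$

with normalized surface measure. This is a smooth function of $p$. Adding a constant to $h$ does not change it, because $\omega(yy^T)_{ij}$ is odd in $y_i$.

**LEMMA 10.** *At $p^*=(1,2,6)^T/\sqrt{41}$, the value and the first derivative of the skew-symmetric matrix $\Theta^h$ can be prescribed arbitrarily by the choice of $h$.*

*Proof.* Otherwise, by linearity in $h$, there are numbers $a_{ij}$ and vectors $b_{ij}\perp p^*$, not all zero, such that

$$\sum_{i<j}(a_{ij}+\partial_{b_{ij}})\,\Theta^h_{ij}(p^*)=0\qquad\text{for all }h.\tag{18}$$

Let $m_{ij}(r,p)$ be the mean of $y_iy_j\operatorname{sgn}(y_j^2-y_i^2)$ over the circle at angular distance $r$ from $p$. Then

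$$\Theta^h_{ij}(p)=\frac12\int_0^\pi h(\cos r)\,m_{ij}(r,p)\sin r\,dr.$$

The sign changes across the two planes with normals $\nu=(e_j\pm e_i)/\sqrt2$. The function $m_{ij}$ is smooth wherever the circle is tangent to neither plane and avoids their intersection.

For $r<\pi/2$, tangency occurs at $r_\nu(p)=\arcsin(\nu^Tp)$. At $p^*$, the six values of $82\sin^2r_\nu$ are $1,9,16,25,49,64$. The circle meets a coordinate axis when $82\sin^2r$ is $10$, $74$, or $80$. These nine numbers are distinct.

Fix one normal $\nu$, belonging to the pair $(i,j)$. For $r$ slightly larger than $r_\nu(p)$, the sign is reversed on an arc of half-angle

$$\varphi_0=\arccos\big(\tan r_\nu(p)/\tan r\big).$$

The function $\varphi_0^2$ extends analytically across $r=r_\nu(p)$ and has a simple zero there. At the point of tangency $y_iy_j\ne0$, since $p^*_j\pm p^*_i\ne0$. Integration over the arc therefore gives, near $(r_\nu(p^*),p^*)$,

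$$m_{ij}(r,p)=S_0(r,p)+(r-r_\nu(p))_+^{1/2}\,S_1(r,p),$$

with $S_0,S_1$ smooth and $S_1\ne0$. The other two means are smooth there.

Choose $h$ so that $h(\cos r)$ is supported just to the right of $r_\nu(p^*)$. By (18), $\sum(a_{ij}+\partial_{b_{ij}})m_{ij}(r,p^*)$ vanishes on an interval with this left endpoint. Its only possible unbounded term is a nonzero multiple of $(\nu^Tb_{ij})(r-r_\nu)^{-1/2}$. Hence $\nu^Tb_{ij}=0$.

Using both normals, we see that $b_{ij}$ is orthogonal to $e_i$, $e_j$, and $p^*$. So all $b_{ij}$ vanish. The square-root terms then force all $a_{ij}$ to vanish, a contradiction. ∎

**THEOREM 5.** *There is a distribution on $\mathbb R^3$, with a density and bounded support, for which $A$ has three distinct positive eigenvalues and the following holds. For a nonempty open set of initial frames and all gains as in* A5, *the stepwise algorithm with $s=3$ fails to converge with probability at least $1-C\sum_k\gamma_k^2$. The constant $C$ depends only on the distribution.*

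*Proof.* Define $v(p)$ by $\Theta^h(p)x=v(p)\times x$. By Lemma 10, we can choose $h$ with spherical mean zero so that $v(p)$ agrees with $p+p^*\times p$ to first order at $p^*$. Let $u$ have density proportional to $1+th(u^Te_1/|u|)$ on the unit ball, with $t>0$ small.

For $p=X^Te_1$, the matrix $\Theta(X)$ in (17) is a fixed positive multiple of $\Theta^h(p)$. Up to this factor,

$$\frac{dp}{dt}=p\times v(p)=-(p-p^*)+O(|p-p^*|^2).$$

Also $v(p^*)=p^*\ne0$. Thus the frames with $p=p^*$ rotate forever about $e_1$, and nearby frames are attracted to these orbits.

Choose $\rho$ so small that $F\ne0$ on the tube $|p-p^*|\le\rho$, and that $|p-p^*|$ strictly decreases along $F$ on the shell $\rho/2\le|p-p^*|\le\rho$. Both properties persist under uniformly small changes of $F$. Add to the density a small traceless quadratic form, with distinct eigenvalues and diagonal in an eigenbasis of $A$. This adds a multiple of its matrix to $A$. We may thus make the eigenvalues of $A$ distinct while keeping both properties.

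Let $\chi(X)$ be a smooth nondecreasing function of $|p-p^*|$, equal to $0$ up to $\rho/2$ and to $1$ from $\rho$ on. Then $\langle\nabla\chi,F\rangle\le0$, and (16) gives

$$E_{k-1}\chi(X_k)\le\chi(X_{k-1})+C\gamma_k^2.$$

From any start with $|p-p^*|<\rho/2$, the process therefore leaves the tube with probability at most $C\sum\gamma_k^2$.

By (16) and martingale convergence, $X_k-\sum_{i\le k}\gamma_iF(X_{i-1})$ converges almost surely. If $X_k$ had a limit, then $\sum\gamma_i=\infty$ and continuity would force $F$ to vanish there. The tube contains no such point. ∎

Thus the stepwise algorithm, unlike the intermittent one, need not converge even when the eigenvalues are distinct. We have not settled whether it converges globally for three or more independent non-Gaussian sources, and we make no claim about the sample complexity of either algorithm.
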